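# Shapes beyond Doubt: A Dichotomy for Cautious Fitting under Local Recursive SHACL Catalogues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the stable and the supported semantics, a recursive SHACL catalogue can assign its shape names to a graph in many ways. We study *cautious fittings*: $\mathcal{ELI}^*$ shapes that are certain (true under all assignments) at every positive example and at no negative one. We prove a dichotomy for all fixed catalogues that are *local*, meaning free of individuals and closedness constraints, and that have an assignment on some graph. If the catalogue satisfies a condition we call *convexity*, fitting existence is ExpTime-complete, and in $\Theta_2^p$ for boundedly many positive examples. Otherwise it is 2ExpTime-complete and smallest fittings can be triply exponential, even with one positive and one negative example. Convexity is undecidable, and the dichotomy fails once a single individual is allowed.

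## 1 Introduction

SHACL describes constraints on RDF graphs by *shapes*, which are named and collected in a *catalogue*. When the declarations in a catalogue are recursive, their meaning is given by assignments of shape names to nodes. The well-founded semantics [13] selects one assignment, while the supported [5] and the stable semantics [2] may admit exponentially many. Validation can then be *brave*, asking for success under some assignment, or *cautious*, asking for success under all of them. Existing validators do not agree on how to treat recursion [1].

Gortworst, Okulmus, Ortiz and Turhan [7] recently began the study of learning shapes in this setting. Given a graph, a catalogue, and positive and negative example nodes, they look for a separating shape in the Description Logic (DL) $\mathcal{ELI}^*$, which may use the declared names. They show that existence of such a *fitting* is ExpTime-complete under all three semantics. Their fitting has to work under one assignment, which the learner chooses. However, the learned shape does not record this choice, and a later validation need not repeat it.

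We ask what happens when the learner cannot choose. For which catalogues is it harder to find a shape that reproduces the examples under cautious validation?

**Example 1 (Two-Player Game).** The catalogue
$$\mathcal C_{\mathsf{win}}=\{\mathit{Win}:=\exists \mathit{mv}.\neg \mathit{Win}\}$$
calls a position winning if it has a move to one that is not. Take nodes $u,v$ with $\mathit{mv}$-edges in both directions. There are two assignments, $\mathit{Win}=\{u\}$ and $\mathit{Win}=\{v\}$. In the sense of [7], the shape $\mathit{Win}$ therefore separates $u$ from $v$, and also $v$ from $u$.

Now add a node $p$ with $s$-edges to $u$ and $v$, and a node $n$ with an $s$-edge to $u$. The shape $\exists s.\mathit{Win}$ is certain at $p$ but not at $n$. No $\mathcal{ELI}^*$ shape without $\mathit{Win}$ distinguishes $p$ from $n$, and $\mathit{Win}$ itself is certain nowhere. So this fitting cannot be found by first labelling the graph with its certain shape names.

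We show that, for local catalogues, reasoning by cases of this kind is exactly what determines the complexity. *Convex* catalogues never require it, and for them cautious fitting reduces to fitting without a catalogue. *Every* other local catalogue makes the problem 2ExpTime-complete. Theorem 1 gives the following bounds for each fixed local catalogue that has an assignment on some graph, where $V$ is the node set of the input.

| | convex | not convex |
|---|---|---|
| fitting existence | ExpTime-complete | 2ExpTime-complete |
| boundedly many positive examples | in $\Theta_2^p$ | 2ExpTime-complete |
| worst-case size of a smallest fitting | at most $2^{2^{\lvert V\rvert}}$ | $2^{2^{2^{\Theta(\lvert V\rvert)}}}$ |

For comparison, the problem of [7] is in NP when the number of positive examples is bounded. The hard side contains $\mathcal C_{\mathsf{win}}$, and also the catalogue that [7] uses to illustrate the semantics. We further show that the $\Theta_2^p$ bound is attained, that convexity is undecidable, and that a catalogue with one individual can have intermediate complexity.

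Brave and cautious learning have been compared for logic programs, where the hypotheses are sets of rules [15, 11]. Our definition corresponds to weak separability under DL ontologies [10], with assignments on a fixed finite graph in place of arbitrary models. Without a catalogue, fitting is ExpTime-complete for $\mathcal{EL}$ [6] and $\mathcal{ELI}$ [3]. These lower bounds use one positive example per tape cell of a Turing machine, an idea that goes back to [9]. We use one *assignment* per tape cell.

The closest precedent for our classification is due to Lutz and Wolter [12]. Building on Schaerf [16], they show that query evaluation is coNP-hard for every $\mathcal{ALCFI}$ TBox that lacks the disjunction property. We borrow their step of extracting a gadget from a minimal certain disjunction. In our reduction, however, the query is chosen by the learner, who may exploit any feature of the gadget, so the proof has to control all shapes at once. To our knowledge, cautious fitting has not been studied for SHACL before.

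Proofs omitted from the main text are given in the appendix.

## 2 Preliminaries

We follow the formalisation in [7]. A *data graph* $\mathcal G=(V,E,\ell)$ has a finite nonempty node set, edges labelled with role names, and nodes labelled with sets of class names. *Shapes* are given by
$$\varphi\to\top\mid S\mid A\mid \mathsf{test}(c)\mid\mathsf{closed}(Q)\mid\mathsf{eq}(\pi,r)\mid\mathsf{disj}(\pi,r)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists^{\ge k}\pi.\varphi .$$
Here $S$ is a shape name, $A$ a class name, $c$ an individual, $r$ a possibly inverse role, $Q$ a set of role names, and $\pi$ a regular expression over roles and their inverses.

The shape $\mathsf{test}(c)$ holds only at $c$, and $\mathsf{closed}(Q)$ forbids outgoing edges with roles outside $Q$. The shapes $\mathsf{eq}(\pi,r)$ and $\mathsf{disj}(\pi,r)$ say that the sets of $\pi$-successors and $r$-successors are equal and disjoint, respectively. We use $\vee$, $\exists\pi$ and $\forall\pi$ as the usual abbreviations. Shape names are interpreted by a map $\alpha$ to subsets of $V$. The *adorned graph* $\mathcal G^\alpha$ adds the label $S$ to each node in $\alpha(S)$.

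A *catalogue* $\mathcal C$ is a finite set of declarations $S:=\varphi$, one for each shape name occurring in it. Undeclared names are interpreted as empty. A map $\alpha$ is *supported* (SUS) if, for each declaration $S:=\varphi$, the set $\alpha(S)$ consists of the nodes where $\varphi$ holds under $\alpha$. It is *stable* (STS) if, in addition, its atoms can be given levels such that each is justified by atoms of lower level, with negated shapes needing no justification [2]. Both properties can be tested in polynomial time [7, Theorem 1].

We fix one of the two semantics and call the maps it admits the *assignments* of $\mathcal G$. A graph is *consistent* if it has an assignment. In the catalogues that we construct, every cyclic dependency passes through a literal $\neg S$ that lies under no further negation, so SUS and STS agree on them.

A catalogue is *local* if it uses neither $\mathsf{test}(c)$ nor $\mathsf{closed}(Q)$. Counting, paths, $\mathsf{eq}$, $\mathsf{disj}$, negation and recursion remain unrestricted.

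**Lemma 1.** *Let $\mathcal C$ be local. Let $\mathcal G$ be obtained from disjoint copies of $\mathcal G_1,\dots,\mathcal G_k$ by adding edges and labels whose names do not occur in $\mathcal C$. Then the assignments of $\mathcal G$ are exactly the unions of one assignment for each copy.*

*Proof.* A path expression from $\mathcal C$ never leaves a copy. By induction, the truth of a subshape of $\mathcal C$ at a node depends only on that node's copy and on the restriction of $\alpha$ to it, and is invariant under renaming nodes. Hence support can be checked, and levels can be chosen, copy by copy. ∎

The $\mathcal{ELI}^*$ shapes are given by
$$C\to\top\mid S\mid A\mid C\wedge C\mid\exists R.C,$$
where $R$ is $r$, $r^-$, $r^*$ or $(r^-)^*$ for a role name $r$. Forbidding inverses, stars, or both gives $\mathcal{EL}^*$, $\mathcal{ELI}$ and $\mathcal{EL}$. Throughout, $\mathcal L$ is any one of these four languages. The size $|C|$ is the number of nodes of the syntax tree of $C$.

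We use two immediate properties of these shapes. They are preserved by homomorphisms between adorned graphs, and in particular by enlarging $\alpha$. Moreover, if a shape holds somewhere in an adorned graph, then so does each of its subshapes.

Finally, $\Theta_2^p$ denotes polynomial time with non-adaptive queries to an NP oracle.

## 3 Introducing Cautious Fitting Problems

**Definition 1.** A shape is *certain* at a node if it holds there under every assignment. A *fitting instance* is a tuple $(\mathcal G,\mathcal C,\mathscr P,\mathscr N,\Sigma)$ with $\mathscr P,\mathscr N\subseteq V$, $\mathscr P\ne\emptyset$, and $\Sigma$ a finite signature. A *cautious $\mathcal L$ fitting* is an $\mathcal L$ shape over $\Sigma$ that is certain at every node of $\mathscr P$ and at no node of $\mathscr N$. For fixed $\mathcal C$, the problem of deciding whether one exists is denoted by $\mathrm{CFit}_{\mathcal L}(\mathcal C)$.

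On an inconsistent graph every shape is certain everywhere, so a fitting exists iff $\mathscr N=\emptyset$. If a graph has a least assignment, certainty is truth under that assignment. The right condition is weaker, because some shape names can never occur in a certain shape.

**Definition 2.** A shape name $S$ is *enforceable* if there is a consistent graph all of whose assignments $\alpha$ have $\alpha(S)\neq\emptyset$. The catalogue is *convex* if every consistent graph has an assignment $\alpha_0$ such that $\alpha_0(S)\subseteq\alpha(S)$ for all its assignments $\alpha$ and all enforceable $S$.

**Example 2.** Non-recursive catalogues are convex, and so are stratified ones under STS, since they have a unique assignment [2]. Under SUS, catalogues in which shape names occur only positively are convex, as witnessed by the least fixpoint. The catalogue $\{X:=\neg Y,\ Y:=\neg X\}$ never has a least assignment, but it is convex because neither name is enforceable.

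Example 1 shows that $\mathcal C_{\mathsf{win}}$ is not convex. Neither is the catalogue of [7, Example 2]:
$$P:=E\wedge\exists r.S,\qquad E:=A\vee\exists s.E,\qquad S:=B\vee(E\wedge\neg P).$$
On an $r$-cycle of two $A$-nodes it has exactly two assignments, each of which puts $P$ on one node and $S$ on the other.

For consistent $\mathcal G$, let $\mathcal G^\cap$ be $\mathcal G$ adorned with the intersection of its assignments.

**Lemma 2.** *If $\mathcal C$ is convex and $\mathcal G$ is consistent, then an $\mathcal{ELI}^*$ shape $C$ is certain at $v$ iff it holds at $v$ in $\mathcal G^\cap$.*

*Proof.* The direction from right to left is monotonicity. If $C$ is certain at $v$, every shape name in $C$ is nonempty under every assignment, and so is enforceable. On enforceable names, the intersection agrees with $\alpha_0$, under which $C$ holds at $v$. ∎

When convexity fails, we obtain a graph that stores one bit.

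**Definition 3.** A *switch* consists of a consistent graph $\mathcal H$, nonempty sets $U_0,U_1$ of its nodes, and an $\mathcal{EL}$ shape $D$ such that:

1. under every assignment, $D$ holds at some node of $U_0\cup U_1$;
2. for each $b\in\{0,1\}$ there is an assignment $\varepsilon_b$ under which $D$ fails throughout $U_b$.

For $\mathcal C_{\mathsf{win}}$, the two-cycle of Example 1 is a switch with $U_0=\{u\}$, $U_1=\{v\}$ and $D=\mathit{Win}$.

**Lemma 3.** *Every local catalogue that is not convex has a switch.*

*Proof.* Let $\mathcal H_0$ be a consistent graph that violates convexity. Consider the atoms $S(v)$ such that $S$ is enforceable and not certain at $v$. Every assignment of $\mathcal H_0$ contains one of them, since otherwise it could serve as $\alpha_0$. Choose an inclusion-minimal set $\{S_1(v_1),\dots,S_k(v_k)\}$ of these atoms that meets every assignment. As $\mathcal H_0$ is consistent and none of the atoms is certain, $k\ge2$. By minimality, for each $i$ some assignment contains the $i$-th atom and none of the others.

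Let $\mathcal H_i$ witness that $S_i$ is enforceable, and pick a node $u_i$ in it. Form the disjoint union of $\mathcal H_0,\dots,\mathcal H_k$, and take new roles $t_1,\dots,t_k$. Give $u_i$ a $t_i$-edge to $v_i$ and, for each $j\in\{1,\dots,k\}\setminus\{i\}$, a $t_j$-edge to every node of $\mathcal H_j$. Call the result $\mathcal H$, and let
$$D=\exists t_1.S_1\wedge\dots\wedge\exists t_k.S_k .$$
By Lemma 1, $\mathcal H$ is consistent, and $D$ holds at $u_i$ under an assignment $\alpha$ iff $v_i\in\alpha(S_i)$. So $U_0=\{u_1\}$ and $U_1=\{u_2,\dots,u_k\}$ are as required. ∎

## 4 Complexity of Cautious Fitting Existence

We begin with the lower bounds. With $m$ switches, an assignment stores an $m$-bit address. A certain shape must hold for all addresses, so one positive example can do the work of $2^m$.

*Address games.* An *address game* is a tuple $(m,Q,q_0,Q_F,\iota,\Delta)$. It has a finite state set $Q$, an initial state $q_0$, final states $Q_F\subseteq Q$, and functions $\iota:Q\to\{1,\dots,m\}$ and $\Delta:Q\times\{0,1\}^3\to Q$.

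One copy of this automaton runs at each address $a\in\{0,1\}^m$, and in state $q$ it sees the bit $a_{\iota(q)}$. A *position* is a map $\sigma:\{0,1\}^m\to Q$. The initial position $\sigma_0$ is constantly $q_0$, and a position is *final* if all its values lie in $Q_F$. In each round Eve picks a bit $x$, then Adam picks a bit $y$, and the position becomes
$$\sigma^{xy}(a)=\Delta\big(\sigma(a),\,a_{\iota(\sigma(a))},\,x,\,y\big).$$

*Winning trees* are defined inductively. A single leaf is a winning tree for every final position. If $\tau_0,\tau_1$ are winning trees for $\sigma^{x0},\sigma^{x1}$, then $(x,\tau_0,\tau_1)$ is one for $\sigma$. Let $\mathrm{cost}(\sigma)$ be the least number of leaves of a winning tree for $\sigma$, or $\infty$ if there is none. Eve *wins* if $\mathrm{cost}(\sigma_0)<\infty$.

**Lemma 4.**
1. *Deciding whether Eve wins is 2ExpTime-hard with $m$ given in unary, and ExpTime-hard with $2^m$ given in unary.*
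2. *For each $m\ge2$ there is a game with $m$ address bits, $O(m)$ states, and $2^{2^{2^m-2}}\le\mathrm{cost}(\sigma_0)<\infty$.*

*From games to fitting instances.* Fix a local catalogue $\mathcal C$ with a switch $(\mathcal H,U_0,U_1,D)$. Take roles $r_0,r_1,s_0,s_1,f$ and a class name $F$ that do not occur in $\mathcal C$, $\mathcal H$ or $D$. We call these six symbols *fresh*.

Given a game, we build a graph $\mathcal G$ from disjoint copies of $\mathcal H$, called *blocks*. Copies of the same node of $\mathcal H$ are *twins*, and $U_b(X)$ is the copy of $U_b$ in block $X$. We write $X\xrightarrow{t}Y$ for adding a $t$-edge from every node of $X$ to every node of $Y$. Below, $q$ ranges over $Q$, and $b,x,y$ range over $\{0,1\}$.

The *positive blocks* are $I$, $[q,b]$, $[q,b,x]$ and $B_1,\dots,B_m$. Their edges are
$$\begin{aligned}
I&\xrightarrow{s_0}[q_0,0]\cup[q_0,1], &\qquad [q,b]&\xrightarrow{r_x}[q,b,x],\\
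[q,b]&\xrightarrow{f}U_b(B_{\iota(q)}), &\qquad [q,b,x]&\xrightarrow{s_y}[q',0]\cup[q',1],
\end{aligned}$$
where $q'=\Delta(q,b,x,y)$. The nodes of $[q,b]$ are labelled $F$ if $q\in Q_F$.

The *negative blocks* are $N,N_0,N_1,E_0,E_1,K_0,K_1$ and $Z$. They have the edges
$$N\xrightarrow{r_x}N_0\cup N_1,\qquad N_y\xrightarrow{s_y}N\cup E_0\cup E_1,\qquad E_b\xrightarrow{f}U_b(K_b).$$
Call the pairs $(N,r_x)$, $(N_y,s_y)$ and $(E_b,f)$ *special*. For every negative block $Y$, including $Z$, and every fresh role $t$, we add $Z\xrightarrow{t}Y$. We also add $Y\xrightarrow{t}Z$ unless $(Y,t)$ is special. All nodes of negative blocks other than $N$ are labelled $F$.

The positive example $p$ is any node of $I$, and the negative example $n$ is its twin in $N_0$. The signature $\Sigma$ consists of the fresh symbols and those of $\mathcal C$, $\mathcal H$ and $D$. By Lemma 1, an assignment of $\mathcal G$ is an independent choice of an assignment of $\mathcal H$ for each block.

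Intuitively, $B_1,\dots,B_m$ store the address, and $[q,b]$ represents an automaton in state $q$ that claims to see the bit $b$. The blocks $E_0,E_1$ force a fitting to check this claim. The block $Z$ makes all unintended uses of fresh roles useless. We write
$$X(\sigma,a)=[\sigma(a),a_{\iota(\sigma(a))}]$$
for the block with the correct claim.

**Lemma 5.** *Let $\beta$ be an assignment of $\mathcal G$ that chooses $\varepsilon_b$ for $K_b$, for $b=0,1$. If Eve wins, some $\mathcal{EL}$ shape over $\Sigma$ is certain at $p$ and fails at $n$ under $\beta$.*

*Proof.* For a leaf $\tau$ let $C_\tau=\exists f.D\wedge F$. For $\tau=(x,\tau_0,\tau_1)$ let
$$C_\tau=\exists f.D\wedge\exists r_x.(\exists s_0.C_{\tau_0}\wedge\exists s_1.C_{\tau_1}).$$

Let $\alpha$ be any assignment. By Definition 3(1), there is an address $a$ such that, for every $j$, $D$ holds under $\alpha$ somewhere in $U_{a_j}(B_j)$. We claim that if $\tau$ is a winning tree for $\sigma$, then $C_\tau$ holds throughout $X(\sigma,a)$ under $\alpha$. The conjunct $\exists f.D$ holds by the choice of $a$. If $\tau$ is a leaf, then $\sigma$ is final and $F$ holds. Otherwise write $X(\sigma,a)=[q,b]$. Its $r_x$-successors form the block $[q,b,x]$, which has $s_y$-edges to $X(\sigma^{xy},a)$ for both $y$. The claim follows by induction.

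Under $\beta$, every $C_\tau$ fails throughout $E_0\cup E_1$, because $\exists f.D$ does. It also fails throughout $N$, by induction on $\tau$. For a leaf, $N$ lacks the label $F$. Otherwise, each $r_x$-successor of $N$ lies in some $N_y$. There $\exists s_y.C_{\tau_y}$ fails, since all $s_y$-successors lie in $N\cup E_0\cup E_1$.

Hence $\exists s_0.C_\tau$ is as required, for any winning tree $\tau$ for $\sigma_0$. ∎

For the converse, a fitting need not mention $D$ at all. It may explore the inside of blocks, use inverses and stars, and fail at $n$ under an unexpected assignment. We deal with this by letting that assignment determine how address bits are encoded.

**Lemma 6.** *If an $\mathcal{ELI}^*$ shape $\hat C$ is certain at $p$ and not at $n$, then $\mathrm{cost}(\sigma_0)\le|\hat C|$.*

*Proof.* Fix an assignment $\beta$ under which $\hat C$ fails at $n$. Truth refers to $\beta$ unless another assignment is named, and "subshape" means subshape of $\hat C$. Since $\hat C$ is certain at $p$, every subshape holds somewhere in $\mathcal G$ under every assignment. For a block $Y$, let $\beta_Y$ be the assignment that treats every block as $\beta$ treats $Y$.

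*Step 1: most uses of fresh symbols hold in the negative blocks.* Sending each node to its twin in $Z$ is a homomorphism from $\mathcal G^{\beta_Z}$ to $\mathcal G^\beta$, because $Z$ carries $F$ and all fresh edges. So every subshape holds somewhere in $Z$.

Call a subshape an *exit* if it is $F$, or has the form $\exists R.C$ with $R\in\{t,t^-,t^*,(t^-)^*\}$ for a fresh role $t$. An exit is *critical* for a negative block $Y$ if it is $F$ and $Y=N$, or if it is $\exists t.C$ and $(Y,t)$ is special.

An exit that is not critical for $Y$ holds throughout $Y$. For $F$ this is clear. For $\exists R.C$ it suffices that all nodes of $Z$ are $R$-successors of all nodes of $Y$. They are reached by a single edge, except when $R=t^*$ and $(Y,t)$ is special. In that case we use one of the paths
$$N\xrightarrow{r_x}N_0\xrightarrow{r_x}Z,\qquad N_y\xrightarrow{s_y}N\xrightarrow{s_y}Z,\qquad E_b\xrightarrow{f}U_b(K_b)\xrightarrow{f}Z .$$

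*Step 2: the inside of a block.* The *exits of* a subshape $C$ are the outermost occurrences of exits in $C$. Replacing them by $\top$ gives a shape $C^\circ$ without fresh symbols. Its truth is the same at twins whose blocks have the same assignment. Only fresh edges leave a block, so induction on $C$ gives the following for every assignment and every node $v$ of a block $X$.

- (a) If $C$ holds at $v$, then so does $C^\circ$, and each exit of $C$ holds somewhere in $X$.
- (b) If $C^\circ$ holds at $v$ and each exit of $C$ holds throughout $X$, then $C$ holds at $v$.

Let $Y$ be a negative block. Since $C$ holds somewhere under $\beta_Y$, so does $C^\circ$. Hence $C^\circ$ holds somewhere in $Y$ under $\beta$. With (b) and Step 1 we obtain:

- (c) If $C$ fails throughout $Y$, then some exit of $C$ is critical for $Y$ and fails at a node of $Y$.

Note that all nodes of $Y$ have the same $t$-successors when $(Y,t)$ is special.

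*Step 3: false claims are excluded.* Let $\delta_b$ be the assignment of $\mathcal H$ that $\beta$ chooses for $K_b$. For each address $a$, let $\alpha_a$ choose $\delta_{1-a_j}$ for $B_j$, for all $j$, and arbitrary assignments for the other blocks. We show:

- (d) If a subshape $C$ fails throughout $E_0\cup E_1$, and holds somewhere in $[q,b]$ under $\alpha_a$, then $b=a_{\iota(q)}$.

Let $j=\iota(q)$ and suppose $b=1-a_j$, so that $\alpha_a$ chooses $\delta_b$ for $B_j$. By (c) for $E_b$, the shape $C$ has an exit $\exists f.C'$ such that $C'$ fails throughout $U_b(K_b)$. By (a), this exit holds somewhere in $[q,b]$ under $\alpha_a$. So $C'$, and hence $(C')^\circ$, holds under $\alpha_a$ at some $u\in U_b(B_j)$.

Then $(C')^\circ$ holds under $\beta$ at the twin of $u$ in $K_b$, because that block also has the assignment $\delta_b$. No exit is critical for $K_b$. By Step 1 and (b), $C'$ holds at this twin, which is a contradiction.

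*Step 4: extracting a winning tree.* We prove the following by induction on $|C|$.

- (e) Let $C$ be a subshape that fails throughout $N\cup E_0\cup E_1$. Let $\sigma$ be a position such that, for all $a$, $C$ holds under $\alpha_a$ somewhere in $[\sigma(a),0]\cup[\sigma(a),1]$. Then $\mathrm{cost}(\sigma)\le|C|$.

By (d), $C$ holds under $\alpha_a$ somewhere in $X(\sigma,a)$, for every $a$. By (a), so does each of its exits. By (c), one of these exits is critical for $N$ and fails at a node of $N$. If it is $F$, then $\sigma$ is final and has cost $1$.

Otherwise it is $\exists r_x.C'$, where $C'$ fails throughout $N_0\cup N_1$. By (c) for $N_0$ and $N_1$, the shape $C'$ has exits $\exists s_0.C_0$ and $\exists s_1.C_1$ such that both $C_y$ fail throughout $N\cup E_0\cup E_1$. Fix $a$ and write $X(\sigma,a)=[q,b]$. Under $\alpha_a$, the shape $C'$ holds somewhere in $[q,b,x]$, and by (a) so does each $\exists s_y.C_y$. Thus $C_y$ holds under $\alpha_a$ somewhere in $[\sigma^{xy}(a),0]\cup[\sigma^{xy}(a),1]$. As $a$ was arbitrary, the induction hypothesis gives
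$$\mathrm{cost}(\sigma)\le\mathrm{cost}(\sigma^{x0})+\mathrm{cost}(\sigma^{x1})\le|C_0|+|C_1|\le|C| .$$

Finally, $\hat C$ holds at $p$ under $\beta_{N_0}$, so $\hat C^\circ$ holds at the twin $n$ under $\beta$. Since $\hat C$ fails at $n$, (b) and Step 1 give an exit $\exists s_0.C$ of $\hat C$ such that $C$ fails throughout $N\cup E_0\cup E_1$. By (a), this exit holds somewhere in $I$ under every $\alpha_a$. So (e) applies to $C$ and $\sigma_0$. ∎

Without a switch, we can still use one positive example for each address. This extends the lower bound of [7] from the empty catalogue.

**Lemma 7.** *If $\mathcal C$ is local and some graph is consistent, then $\mathrm{CFit}_{\mathcal L}(\mathcal C)$ is ExpTime-hard.*

*Upper bounds.* These follow from standard facts about a single adorned graph.

**Lemma 8.** *Consider an adorned graph with $\nu$ nodes and a finite signature $\Sigma$.*
1. *The node sets defined by $\mathcal L$ shapes over $\Sigma$ can be listed in time $2^{O(\nu)}$ times a polynomial in the input size. Each is defined by a shape of size at most $2^{2^\nu}$.*
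2. *For bounded $|\mathscr P|$, it can be decided in polynomial time whether such a shape holds at all nodes of $\mathscr P$ and at none of $\mathscr N$.*

We can now prove the dichotomy.

**Theorem 1.** *Under SUS or STS, let $\mathcal C$ be a local catalogue for which some graph is consistent, and let $\mathcal L\in\{\mathcal{EL},\mathcal{EL}^*,\mathcal{ELI},\mathcal{ELI}^*\}$.*

1. *If $\mathcal C$ is convex, then $\mathrm{CFit}_{\mathcal L}(\mathcal C)$ is ExpTime-complete, and in $\Theta_2^p$ for bounded $|\mathscr P|$. If a cautious fitting exists, there is one of size at most $2^{2^{|V|}}$.*
2. *Otherwise $\mathrm{CFit}_{\mathcal L}(\mathcal C)$ is 2ExpTime-complete, and smallest cautious fittings have worst-case size $2^{2^{2^{\Theta(|V|)}}}$. Both lower bounds hold with $|\mathscr P|=|\mathscr N|=1$ and a fixed signature containing all symbols of the graph and the catalogue.*

*Proof.* (1) Consistency and $\mathcal G^\cap$ can be determined by polynomially many non-adaptive NP queries. Inconsistent instances are trivial. For consistent ones, Lemma 2 shows that the cautious fittings are the shapes separating $\mathscr P$ from $\mathscr N$ in $\mathcal G^\cap$. Now apply Lemmas 7 and 8.

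(2) Form the disjoint union of the graphs $\mathcal G^\alpha$ over all assignments $\alpha$. It has at most $|V|\cdot2^{|V||\mathcal C|}$ nodes. A shape is a cautious fitting iff the set it defines in this union contains all copies of each positive example and misses some copy of each negative one. So Lemma 8(1) gives both upper bounds.

For the lower bounds, take a switch by Lemma 3. The instance constructed from a game has $O(|Q|+m)$ nodes and is computable in polynomial time. By Lemmas 5 and 6, it has a cautious $\mathcal L$ fitting iff Eve wins, and every such fitting has size at least $\mathrm{cost}(\sigma_0)$. Lemma 4 completes the proof. ∎

The algorithm in (2) works for every catalogue. Cautious fitting existence is therefore also 2ExpTime-complete when an arbitrary catalogue is part of the input.

*Other ways to quantify over assignments.* Two further definitions suggest themselves. Both require that the shape fail at every negative example under *all* assignments. A *robust* fitting must moreover be certain at every positive example. A *brave* fitting must hold at each positive example under some assignment, so that it reproduces the examples under brave validation.

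**Theorem 2.** *Under SUS and STS, existence of a robust $\mathcal L$ fitting is 2ExpTime-complete. Hardness holds for $\mathcal C_{\mathsf{win}}$ with one positive and one negative example. Existence of a brave $\mathcal L$ fitting is in ExpTime. Both upper bounds hold for arbitrary input catalogues.*

Thus the additional exponential comes from requiring certainty at the positive examples.

## 5 Limits of the Dichotomy

All results in this section hold under both semantics and for all four target languages. First, the bound for convex catalogues and few positive examples cannot be lowered in general.

**Proposition 1.** *There is a convex local catalogue $\mathcal C$ such that $\mathrm{CFit}_{\mathcal L}(\mathcal C)$ is $\Theta_2^p$-complete on instances with $|\mathscr P|=|\mathscr N|=1$.*

Second, Example 2 gives syntactic conditions that imply convexity, but no effective condition captures it. The reason is the undecidability of SHACL satisfiability (cf. [14]).

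**Proposition 2.** *It is undecidable whether a given local catalogue $\mathcal C$ is convex, and whether $\mathrm{CFit}_{\mathcal L}(\mathcal C)$ is in ExpTime.*

Third, some restriction like locality is necessary. An individual lets a catalogue limit the number of working switches to a polylogarithmic function of the graph size.

**Theorem 3.** *There is a catalogue $\mathcal C$, with one individual and without $\mathsf{closed}$, such that $\mathrm{CFit}_{\mathcal L}(\mathcal C)$ is neither in ExpTime nor 2ExpTime-hard under polynomial-time reductions.*

## 6 Conclusions and Future Work

We have classified cautious fitting for local recursive SHACL catalogues. For a convex catalogue, one can label the graph with its certain shape names and then use any method for fitting without a catalogue. For every other local catalogue, two examples suffice to make the problem 2ExpTime-complete.

Several questions remain open. We have not settled whether the dichotomy survives with closedness constraints but no individuals, nor whether robust fittings admit a similar classification. It would also be useful to identify SHACL fragments in which convexity is decidable, and to study most specific cautious fittings for catalogues that are not convex.

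## A Proofs for Section 4

**Proof of Lemma 4.** Fix an alternating Turing machine $M$ with exactly two transitions for each non-halting state and tape symbol, each moving the head left or right. Given a word $w$ and a number $m$ with $|w|<2^m$, start $M$ on cell $0$ of a tape of length $2^m$. The tape holds $w$, then blanks, and an end marker in the last cell. Assume that $M$ never leaves this tape.

We build a game in which the automaton at address $a$ simulates cell $a$. It stores the symbol in that cell, the current state of $M$, and a flag telling whether the head is there. There are two absorbing states, *accept* and *dead*, and only *accept* is final.

In the first $m$ rounds, the automaton ignores both players and reads its address from the most significant bit on. It computes $\min(a,|w|+1)$ and whether all bits are $1$. This determines its initial symbol and flag. Afterwards each step of $M$ is simulated in three phases.

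1. In constantly many rounds, Eve announces a tape symbol. The flagged automaton dies unless this is the symbol it stores.
2. One round selects a transition for the stored state and the announced symbol. Eve's bit decides if the state is existential, and Adam's bit if it is universal.
3. In $m$ rounds, Eve announces a number $h$, least significant bit first. Each automaton reads its address alongside and decides, using carry bits, which of $h=a$, $h=a+1$ and $h=a-1$ holds, if any. The flagged automaton dies unless $h$ is the cell to which the transition moves the head. Otherwise it writes the new symbol and drops its flag. The automaton with $a=h$ takes the flag, and all automata update the state of $M$.

When the stored state is accepting or rejecting, the automaton enters *accept* or *dead*, respectively. The game has $O(m(|w|+1))$ states and is computable in time polynomial in $m$ and $|w|$.

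A false announcement kills an automaton, after which no final position is reachable. With true announcements, the position after each simulated step encodes the configuration of $M$, and Eve and Adam resolve the existential and universal choices. Hence Eve wins iff $M$ accepts. Alternating exponential space equals 2ExpTime, and alternating polynomial space equals ExpTime [4]. Taking $m$ polynomial and logarithmic in $|w|$, respectively, proves (1).

For (2), let $w$ be empty. Let $M$ be deterministic, with both transitions equal. It marks cell $0$, runs a binary counter through all values of the $2^m-2$ inner cells, and accepts. Then Eve wins, but every leaf of a winning tree has depth at least $2^{2^m-2}$. Every inner node has two children, so the bound follows. ∎

**Proof of Lemma 7.** We reduce from games with $2^m$ in unary, and build blocks from any consistent graph $\mathcal H$. From the construction in Section 4, omit the role $f$ and the blocks $B_j$, $E_b$, $K_b$. For each address $a$, make a separate copy of the remaining positive part. In it, keep only $I$ and those blocks $[q,b]$, $[q,b,x]$ with $b=a_{\iota(q)}$. The positive examples are the twins $p_a$ of $n$ in the copies of $I$. The instance has polynomial size.

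If Eve wins, the proof of Lemma 5 gives a fitting once the conjuncts $\exists f.D$ are deleted. At $p_a$ we use the address $a$, and $\beta$ is arbitrary.

Conversely, Steps 1 and 2 of the proof of Lemma 6 apply to the remaining blocks. Step 3 is unnecessary, since no block with a false claim exists. Step 4 applies with arbitrary assignments $\alpha_a$, reading the blocks for address $a$ in the $a$-th copy. Thus a fitting implies that Eve wins. ∎

**Proof of Lemma 8.** (1) Start with the full node set and the sets defined by the class and shape names in $\Sigma$. Close this family under intersection and under taking $R$-predecessors, for each $R$ over $\Sigma$ that $\mathcal L$ allows. This produces exactly the definable sets, of which there are at most $2^\nu$. By induction, the $i$-th set found is defined by a shape of size at most $2^i-1$.

(2) Treat each allowed $R$ as a role name of its own, add its pairs as edges, and drop all symbols outside $\Sigma$. Then $\mathcal L$ shapes become $\mathcal{EL}$ shapes. In a finite graph, an $\mathcal{EL}$ shape that holds at $p_1,\dots,p_k$ and fails at $n$ exists iff the node $(p_1,\dots,p_k)$ of the $k$-fold direct product is not simulated by $n$ (see [6]). For bounded $k$ this can be tested in polynomial time. Shapes for different negative examples can be conjoined. ∎

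**Proof of Theorem 2.** For the upper bound on robust fittings, use the algorithm of Theorem 1(2), now looking for a set that misses *all* copies of the negative examples.

For hardness, build $\mathcal G$ from a game and the two-cycle switch of $\mathcal C_{\mathsf{win}}$, and fix $\beta$ as in Lemma 5. Let $\mathcal G'$ be a copy of $\mathcal G$ in which each node of $\beta(\mathit{Win})$ gets an $\mathit{mv}$-edge to its own new sink. Sinks are not winning. So their predecessors are winning, and the other nodes of the two-cycles are not. Thus $\beta$ is the only assignment of $\mathcal G'$.

Mapping each sink to the non-winning node of its two-cycle retracts $(\mathcal G')^\beta$ onto $\mathcal G^\beta$. Hence the copy $n'$ of $n$ satisfies the same $\mathcal{ELI}^*$ shapes as $n$ does under $\beta$. In the disjoint union of $\mathcal G$ and $\mathcal G'$, a robust fitting for $p$ and $n'$ is therefore exactly a shape that is certain at $p$ and fails at $n$ under $\beta$. By Lemmas 5 and 6, one exists iff Eve wins.

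For brave fittings, go through the exponentially many ways of choosing an assignment $\alpha_p$ for each $p\in\mathscr P$. For every $n\in\mathscr N$ and every assignment $\beta$, test whether some shape holds at each $p$ in $\mathcal G^{\alpha_p}$ and fails at $n$ in $\mathcal G^\beta$. Each test applies Lemma 8(1) to a graph with $(|\mathscr P|+1)|V|$ nodes. By closure under conjunction, a brave fitting exists iff all tests succeed for some choice. ∎

## B Proofs for Section 5

**Proof of Proposition 1.** Let $\mathcal C$ consist of
$$X_i:=\bigwedge_{j\ne i}\neg X_j\quad(i,j\in\{1,2,3\}),\qquad \mathit{Clash}:=\exists(e\cup e^-)^*.\bigvee_i(X_i\wedge\exists e.X_i).$$
Its assignments correspond to arbitrary colourings of the nodes with three colours. The name $\mathit{Clash}$ marks the $e$-components that contain a monochromatic edge. No $X_i$ is enforceable, and colouring each 3-colourable component properly gives the least extension of $\mathit{Clash}$. So $\mathcal C$ is convex, and $\mathit{Clash}$ is certain exactly on the components that are not 3-colourable. Theorem 1 gives membership in $\Theta_2^p$.

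For hardness we use Wagner's criterion [17]. It suffices to reduce the following question, for any one NP-complete problem: given instances $J_1,\dots,J_{2k}$ in which all yes-instances precede all no-instances, is the number of yes-instances odd? We use 3-colourability of connected graphs.

Take the disjoint union of the $J_i$, with edges labelled $e$, and two new nodes $p,n$. For $1\le i\le k$, add a $t_i$-edge from $p$ to a node of $J_{2i}$, and one from $n$ to a node of $J_{2i-1}$. Let $\Sigma=\{t_1,\dots,t_k,\mathit{Clash}\}$.

If the number is odd, then for some $i$ the graph $J_{2i-1}$ is colourable and $J_{2i}$ is not. So $\exists t_i.\mathit{Clash}$ is a cautious fitting for $p$ and $n$. If the number is even, the components of $p$ and $n$ in the $\Sigma$-reduct of $\mathcal G^\cap$ are isomorphic as pointed graphs. Then no fitting exists, by Lemma 2. ∎

**Proof of Proposition 2.** It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling [8]. Use the tiles as class names. Let $\psi$ be a shape saying that:

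- the node has exactly one tile, exactly one $g_1$-successor and exactly one $g_2$-successor;
- the tiles of these successors match horizontally and vertically, respectively;
- $\mathsf{eq}(g_1\cdot g_2,g_3)\wedge\mathsf{eq}(g_2\cdot g_1,g_3)$ holds.

Put $\chi=\forall(g_1\cup g_2)^*.\psi$. A doubly periodic tiling gives a finite torus on which $\chi$ holds. Conversely, suppose $\chi$ holds at $v$. Then $g_1,g_2$ are commuting functions on the finite set of nodes reachable from $v$. Choose $k\ge1$ such that $g_1^k$ and $g_2^k$ are idempotent. The tiles of the nodes $g_1^{k+i}g_2^{k+j}(v)$ form a tiling with period $k$ in both directions.

Let $\mathcal C=\{\mathit{Win}:=\chi\wedge\exists\mathit{mv}.\neg\mathit{Win}\}$. If there is no periodic tiling, every graph has just the empty assignment, so $\mathcal C$ is convex. Otherwise, joining two nodes that satisfy $\chi$ in an $\mathit{mv}$-cycle refutes convexity as in Example 1. In both cases the graph with one node and no edges is consistent. By Theorem 1 and the time hierarchy theorem, $\mathcal C$ is convex iff $\mathrm{CFit}_{\mathcal L}(\mathcal C)$ is in ExpTime. ∎

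**Proof of Theorem 3.** By the time hierarchy theorem, some language $\Lambda$ in 2ExpTime cannot be decided in time $2^{2^{O(\lambda)}}$ on inputs of length $\lambda$. By Theorem 1, $\Lambda$ reduces to $\mathrm{CFit}_{\mathcal L}(\mathcal C_{\mathsf{win}})$ over a fixed signature $\Sigma$. Choose $d$ such that inputs of length $\lambda\ge2$ yield graphs with at most $\lambda^d$ nodes.

Take an individual $c$ and roles $g_1,\dots,g_d,t,s$ outside $\Sigma$. Define
$$\begin{aligned}
\psi_i&=\neg\exists^{\ge2}g_i.\top\ \wedge\ \mathsf{eq}(g_i\cdot t\cdot s,\,t)\ \wedge\ \forall(g_i\cdot t).\exists^{\ge2}s.\neg\exists^{\ge2}s^-.\top,\\
\psi&=\exists t.\top\wedge\bigwedge_{i=1}^d(\neg\exists g_i.\top\vee\psi_i),\\
\chi&=\exists(g_1^*\cdots g_d^*)^-.\big(\mathsf{test}(c)\wedge\forall(g_1\cup\dots\cup g_d)^*.\psi\big),
\end{aligned}$$
and let $\mathcal C=\{\mathit{Win}:=\chi\wedge\exists\mathit{mv}.\neg\mathit{Win}\}$.

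*The problem is not 2ExpTime-hard.* Suppose $\chi$ holds somewhere in a graph with $\nu$ nodes. Then $\psi$ holds at every node reachable from $c$ along the $g_i$. On these nodes each $g_i$ is a partial function. The number of $t$-successors is positive and at least halves along each $g_i$-edge. So paths from $c$ along the $g_i$ have length at most $\log_2\nu$, and $\chi$ holds at no more than $(1+\log_2\nu)^d$ nodes.

Every assignment interprets $\mathit{Win}$ as a set of such nodes. Hence there are only quasi-polynomially many assignments, and the algorithm of Theorem 1(2) runs in time $2^{2^{\mathrm{polylog}}}$ in the input size. A polynomial-time reduction from $\Lambda$ would contradict the choice of $\Lambda$.

*The problem is not in ExpTime.* Take the $\mathcal C_{\mathsf{win}}$-instance for an input of length $\lambda$. After adding isolated nodes and renaming, its node set is $\{0,\dots,\lambda-1\}^d$, with $c=(0,\dots,0)$. Let $g_i$ increment the $i$-th coordinate where possible. Add a complete binary tree of depth $d(\lambda-1)$, with $s$-edges from parents to children. Give each tuple with coordinate sum $j$ a $t$-edge to every tree node of depth $d(\lambda-1)-j$.

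Now $\chi$ holds at all tuples, and no new node has an $\mathit{mv}$-edge. So the assignments for $\mathcal C$ are those of the original graph for $\mathcal C_{\mathsf{win}}$. The new roles lie outside $\Sigma$, so the cautious fittings are unchanged as well. The new instance is computable in time $2^{O(\lambda)}$. An ExpTime algorithm for $\mathrm{CFit}_{\mathcal L}(\mathcal C)$ would therefore decide $\Lambda$ in time $2^{2^{O(\lambda)}}$, a contradiction. ∎
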